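# Bilinear Compressive Security Falls to a Ciphertext-Only Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bilinear Compressive Security (BCS), an $s$-sparse message $x\in\mathbb C^n$ is encrypted as $y=h*Qx\in\mathbb C^m$, where $Q$ is a secret Gaussian matrix and $h$ is a fresh $\sigma$-sparse filter. The security of the scheme has been measured by the number of plaintexts that an eavesdropper must know to determine $Q$. We ask whether she needs any. For messages and filters with uniformly random supports and Gaussian entries, we show that polynomially many ciphertexts reveal the key in polynomial time, to any inverse polynomial accuracy. Only a common delay and the order and phases of the columns remain hidden, and this is unavoidable. The attack works for $m\le n\le m^{O(1)}$, $2\le s\le\min(m,n^{1-\delta})$ and $\sigma\le cm$. Thus $s\sigma$ may be of order $m^2$, whereas the guarantee for the legitimate receiver requires $s\sigma\ll m$. The attack also applies to any normalized filter distribution with polynomially bounded moments after a generic change in the gain of one tap.

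## I. Introduction

A sparse vector $x\in\mathbb C^n$ can be reconstructed from a few random linear measurements $Qx$. If Alice and Bob keep $Q$ secret, the measurements double as a ciphertext [1]. A Gaussian key that is used once discloses only $\|x\|$ to an eavesdropper Eve [2]. A key that is used repeatedly can be computed from $n$ linearly independent plaintexts and their ciphertexts.

### A. Bilinear compressive security

To permit key reuse, Flinth, Orlicki, Einsele and Wunder [3] let Alice convolve $Qx$ with a new random filter in each transmission. Bob removes the filter by blind deconvolution. They prove that, for phase-symmetric filters, a list of $s$-sparse plaintexts cannot determine every key unless its length is at least of order $\max(n,(n/s)^2)$. They leave open whether a provable attack exists for realistic filters and finitely many ciphertexts.

### B. Attacks without plaintexts

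Known plaintexts may be scarce, but ordinary traffic is free for Eve to record. *Does that traffic alone give the key away?*

We show that it does (Theorem 9). Eve can compute, in polynomial time, a matrix that agrees with $Q$ up to a common delay and a permutation and rephasing of the columns. With it she can run Bob's decoder, and all that remains of the encryption is a fixed scrambling of the coordinates. This is removed by $\lceil (n-1)/(s-1)\rceil$ chosen plaintexts, each encrypted once, and no shorter list suffices (Corollary 10).

The attack has three stages. First, Eve divides the filter out of the moments of the ciphertexts, which leaves a random delay that she cannot remove. Next, she extracts rough copies of all $mn$ delayed columns of $Q$ from one moment matrix. Finally, she turns each rough copy into a very accurate detector for the presence of that column. The resulting conditional covariances align the delays and give the key.

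### C. Related work

*Compressive security.* Known plaintext attacks on linear schemes are quantified in [4], and experiments with ciphertext-only attacks on such schemes appear in [5]. We know of no earlier ciphertext-only analysis of BCS.

*Dictionary learning.* Without the filter, Eve faces a dictionary learning problem. Clustering methods handle sparsity up to about $\sqrt m$ [6]. Sum-of-squares methods reach nearly linear sparsity for dictionaries with $O(m)$ atoms [7], [8]. Cumulant methods allow polynomially many atoms if the coefficients are independent [9]. These guarantees do not cover our setting. A BCS ciphertext combines $s\sigma$ out of $mn$ atoms, $s\sigma$ may far exceed $m$, and the coefficients form the rank-one array $h\otimes x$.

*Unknown filters and delays.* The case $n=1$ is multichannel blind deconvolution [10]. The case $s=\sigma=1$ is a form of heterogeneous multireference alignment [11]. A single low-rank Gaussian under random delays is treated in [12]. Here the delayed signal is a mixture of $\binom ns$ Gaussians.

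*Borrowed ideas.* Dividing by the higher-order spectra of a random filter is classical in speckle imaging [13]. That high moments of sparse combinations are dominated by powers of single atoms is the starting point of [7]. Lemma 7 adapts the spectral clipping and Gaussian rounding of [8], [14], [15]. Our contributions are the operator norm estimate under a hidden delay (Lemma 6) and the conditioning step that removes both the delay and the approximation error (Section IV-E).

### D. Structure of the article

Section II describes the scheme and the attack model. Section III recalls Bob's guarantee. Section IV contains the attack and its analysis, and Section V concludes.

## II. System model

### A. Encryption and decryption

Vectors in $\mathbb C^m$ are indexed by $\mathbb Z_m$, and convolution is circular. The key $Q\in\mathbb C^{m,n}$ has independent $\mathcal{CN}(0,1/m)$ entries. To send $x$, Alice draws $h$ from a public distribution $\mathcal D$ and transmits $y=h*Qx$. Bob recovers $h\otimes x$, and hence $x$ up to a scalar.

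Our main example is the distribution $\mathcal D_\sigma$. It has a uniformly random support of size $\sigma$, filled with independent $\mathcal{CN}(0,1)$ taps.

### B. Attack model

**Attack model.** Eve observes $y_k=h_k*Qx_k$ for $k\in[M]$, under the following assumptions.

- The key, the filters and the plaintexts are independent.
- Each $x_k$ has a uniformly random support of size $s$, filled with independent $\mathcal{CN}(0,1)$ entries. This is the model used in the experiments of [3].
- Eve knows $m,n,s$ and $\mathcal D$. She neither sees nor chooses any $x_k$ or $h_k$.

Running time counts arithmetic operations and Gaussian draws. Spectral decompositions are charged polynomial cost, as usual.

## III. Correctness

Let $\mathcal C_Q$ be the linear map with $\mathcal C_Q(h\otimes x)=h*Qx$. Let $\Delta(Q)$ be the supremum of $|\|\mathcal C_Q(V)\|^2-1|$ over all $V\in\mathbb C^{m,n}$ of unit Frobenius norm that have at most $3\sigma$ nonzero rows, each $3s$-sparse.

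**Theorem 1** ([16, Theorem II.1], [17]). *If $m\ge s\sigma\cdot\mathrm{polylog}(mn)$, for a suitable fixed polylogarithm, then $\Delta(Q)\le1/4$ with probability at least $1-1/m$. For any matrix $Q$ with $\Delta(Q)\le 1/2$, any $\sigma$-sparse $h$ and any $s$-sparse $x$, the HiHTP algorithm applied to $h*Qx+e$ converges linearly to within $O(\|e\|)$ of $h\otimes x$.*

We use this theorem only to read messages after the key has been found.

## IV. Security analysis

### A. Preliminaries

Call $U\in\mathbb C^{n,n}$ a *scrambler* if it is a permutation matrix times a diagonal unitary matrix. Write $e_\tau*Q$ for $Q$ with every column delayed by $\tau$. Under $\mathcal D_\sigma$, the keys $Q$ and $e_\tau*QU$ produce identically distributed traffic. This dictates the goal of the attack.

**Definition 1.** A matrix $\tilde Q$ is an *$\varepsilon$-copy* of $Q$ if $\|\tilde Q-e_\tau*QU\|_F\le\varepsilon$ for some delay $\tau$ and some scrambler $U$.

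Fix constants $\Lambda\ge1$, $0<\delta<1$ and $\gamma\ge3$. We seek an $m^{-\gamma}$-copy under the assumption

$$m\le n\le m^\Lambda,\qquad 2\le s\le\min(m,n^{1-\delta}).\tag{1}$$

We exclude $s=1$ because each column could then be delayed separately. Put

$$p=\frac sn,\quad K=mn,\quad \nu=m^{-\delta/3},\quad \ell=1+\Big\lceil \frac{6(2\Lambda+\gamma+4)}{\delta}\Big\rceil,\quad L=\ell^2,\quad r=2L .$$

The integers $\ell,L,r$ are constants, and

$$p\le\nu^3,\qquad K\nu^\ell\le\nu,\qquad nKm^2\nu^{(L-1)/2}\le m^{-\gamma-1}.\tag{2}$$

Throughout, $m$ is sufficiently large, and implied constants may depend on the fixed parameters. For matrices, $\|\cdot\|$ is the operator norm. We write $\langle a,b\rangle=a^*b$.

Let $\zeta=e^{-2\pi \mathrm i/m}$ and $\hat h(\omega)=\sum_th(t)\zeta^{\omega t}$, and let $Fh=m^{-1/2}\hat h$ be the unitary Fourier transform. The matrix $W=FQ$ has the same law as $Q$, and

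$$Fy=\hat h\odot Wx .$$

In these coordinates a unit delay acts as $\Omega=\mathrm{diag}(\zeta^\omega)$. With $w_j$ the columns of $W$, we define the $K$ *atoms*

$$a_i=\Omega^\tau w_j,\qquad i=(\tau,j)\in\mathcal I=\mathbb Z_m\times[n].$$

We also put

$$P_i=a_ia_i^*-\frac Im,\qquad P_i^+=a_ia_i^*+\frac Im,\qquad G_\tau=\sum_ja_{\tau j}a_{\tau j}^*.$$

Note that $|P_i|\preceq P_i^+$.

We use three standard tools. The first two come from [18, Theorems 1.1 and 1.5].

- **Matrix Chernoff.** For independent $N\times N$ matrices $0\preceq Y_j\preceq RI$ and $t\ge2e\|\sum\mathbb EY_j\|$, we have $\mathbb P(\|\sum Y_j\|\ge t)\le N2^{-t/R}$.
- **Gaussian series.** Let $B_i$ be $N\times N$ matrices with $\|\sum B_iB_i^*\|\le v$ and $\|\sum B_i^*B_i\|\le v$, and let $g_i$ be independent $\mathcal{CN}(0,1)$ variables. Then $\mathbb P(\|\sum g_iB_i\|\ge t)\le2Ne^{-t^2/(2v)}$.
- **Wedin's theorem** [19]. If the two largest singular values of a matrix differ by at least a constant, a perturbation of norm $\varepsilon$ moves its leading left singular vector by $O(\varepsilon)$, up to phase.

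The next lemma will be applied to the supports of both filters and plaintexts. We write $(k)_l=k(k-1)\cdots(k-l+1)$.

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be the indicators of a uniformly random $k$-subset of $[N]$, and let $d\le r\le N$. There are numbers $c_\pi$, indexed by the partitions $\pi$ of $[d]$, such that for all $t\in[N]^d$,*

$$\mathbb E\,\xi_{t_1}\cdots\xi_{t_d}=\sum_\pi c_\pi\,\mathbf 1[t\text{ is constant on each block of }\pi],\qquad c_\pi=\frac{(k)_{|\pi|}}{(N)_{|\pi|}}\Big(1+O\Big(\frac kN\Big)\Big).$$

*Proof.* Let $\pi(t)$ be the partition into level sets of $t$. The expectation equals $q(\pi(t))$, where $q(\pi)=(k)_{|\pi|}/(N)_{|\pi|}$. Möbius inversion on the partition lattice gives the identity, with $c_\pi$ equal to $q(\pi)$ plus a bounded linear combination of the values $q(\pi')$ at strict refinements $\pi'$ of $\pi$. Each of these satisfies $0\le q(\pi')\le(k/N)q(\pi)$. ∎

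**Lemma 3.** *With probability $1-O(1/m)$, the key has the following properties.*

*(a) $|\langle a_i,a_{i'}\rangle-\mathbf 1[i=i']|\le\nu$ for all $i,i'\in\mathcal I$.*

*(b) $\|G_\tau-\frac nmI\|=O(\sqrt{n/m})$ for all $\tau$.*

*(c) $p\,\|\sum_jP_{\tau j}^{\otimes d}\|\le\nu$ for all $\tau$ and $1\le d\le r$.*

*(d) For $\tau\ne\tau'$, the fifth largest singular value of $G_\tau-G_{\tau'}$ is at least $1/2$.*

*Proof.* (a) Each inner product is a sum of $m$ independent subexponential variables of scale $1/m$, and its mean is $\mathbf 1[i=i']$. By Bernstein's inequality, (a) fails with probability $O(K^2e^{-cm\nu^2})$.

(b) The singular values of $W$ are $\sqrt{n/m}+O(1)$ except with exponentially small probability [20, Chapter 4], and $G_\tau=\Omega^\tau WW^*\Omega^{-\tau}$.

(c) By unitary equivalence we may take $\tau=0$. For $d=1$, part (b) gives the bound $O(p\sqrt{n/m})$. This is $O(\sqrt p)=o(\nu)$ because $s\le m$.

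For $d\ge2$, apply matrix Chernoff to $(w_jw_j^*)^{\otimes2}\mathbf 1[\|w_j\|^2\le2]$, whose mean has norm at most $2/m^2$. Together with (a) and (b), this gives

$$\Big\|\sum_j(P_{0j}^+)^{\otimes2}\Big\|=O(n/m^2+\log m)$$

with probability $1-O(1/m)$. Since $\pm P_i^{\otimes d}\preceq2^{d-2}(P_i^+)^{\otimes2}\otimes I$, the quantity in (c) is $O(s/m^2+p\log m)=o(\nu)$.

(d) We may take $\tau'=0$. Write $G=G_0$. Then

$$\|G_\tau-G\|_F^2=\sum_{a\ne b}|1-\zeta^{\tau(a-b)}|^2|G_{ab}|^2 .$$

The weights are at most $4$ and sum to $2m^2$. Each $|G_{ab}|^2$ has mean $n/m^2$ and variance $O(n^2/m^4)$. Two such variables have covariance $n/m^4$ if their index pairs share exactly one element, and they are independent if the pairs are disjoint. So the sum has mean $2n$ and variance $O(n^2/m^2)$.

By Chebyshev's inequality and a union bound, the sum is at least $n$ for every $\tau\neq0$ with probability $1-O(1/m)$. By (b), the four largest squared singular values add up to $O(n/m)$. The fifth is therefore at least $(n-O(n/m))/m\ge1/4$. ∎

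From now on we fix a key with these properties.

### B. A toy case: a pure delay

Suppose that the filter is $e_\tau$, with $\tau$ uniform in $\mathbb Z_m$. In the Fourier domain Eve then sees $Z=\Omega^\tau Wx$. Given $\tau$ and the support $S$ of $x$, this vector is Gaussian with covariance

$$\Sigma=\sum_{j\in S}a_{\tau j}a_{\tau j}^*.$$

Even this filter hides something. The matrix $\mathbb EZZ^*$ is only the diagonal of $WW^*$. Moreover, the shared delay makes the coefficients of different atoms dependent, so cumulants do not separate them.

We will work with the centered covariance and its moments,

$$X=\Sigma-\frac smI=\sum_{j\in S}P_{\tau j},\qquad f_d(v)=\mathbb E\,(v^*Xv)^d\quad(1\le d\le r).$$

The centering is what allows $s$ to be as large as $m$. Each $f_d$ is a polynomial in $v$ and $\bar v$. Since $\mathbb E|v^*Z|^{2k}=k!\,\mathbb E(v^*\Sigma v)^k$, it is determined by the moments of $Z$:

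$$f_d(v)=\sum_{k=0}^d\binom dk\Big(-\frac sm\|v\|^2\Big)^{d-k}\,\frac{\mathbb E|v^*Z|^{2k}}{k!}.\tag{3}$$

The attack uses nothing but $f_1,\dots,f_r$. We now show that Eve can estimate them for much more general filters.

### C. A filter assumption: resonance

Call a pair $\alpha,\beta\in\mathbb Z_m^d$ *balanced* if $\sum\alpha_k=\sum\beta_k$ in $\mathbb Z_m$, and put

$$H(\alpha,\beta)=\mathbb E\prod_{k=1}^d\hat h(\alpha_k)\overline{\hat h(\beta_k)} .$$

These numbers are all that Eve needs to know about $\mathcal D$.

**Definition 2.** A filter distribution is *$\kappa$-resonant* if $\mathbb E\|h\|^{4r}\le m^\kappa$ and $|H(\alpha,\beta)|\ge m^{-\kappa}$ for all balanced pairs of length $d\le r$.

For example, the filter $\theta e_0$ with a random unit scalar $\theta$, mentioned in [3], has $H\equiv1$.

**Proposition 4.** *There is a constant $c>0$, depending only on $r$, such that the following hold.*

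*(a) $\mathcal D_\sigma$ is $(2r+1)$-resonant for $1\le\sigma\le cm$.*

*(b) $\mathcal D_{m-1}$ is $(2r+1)$-resonant.*

*(c) Let $\mathcal D$ be any distribution with $\mathbb E\|h\|^2\ge1$ and $\mathbb E\|h\|^{4r}\le m^\kappa$. Choose a tap $t$ with $\mathbb E|h(t)|^2\ge1/m$ and multiply it by a fixed gain $\lambda\in[1,2]$. For all $\lambda$ outside a set of measure at most $1/m$, the resulting distribution is $\kappa'$-resonant, where $\kappa'$ depends only on $\kappa$ and $r$.*

*Proof.* For $\mathcal D_\sigma$ we have $\mathbb E\|h\|^{4r}\le(2r)!\,m^{2r}$. Let $\xi_t$ indicate the support of $h$, and put $\rho(\omega)=\sum_t\xi_t\zeta^{\omega t}$. Conditioning on the support and applying Wick's formula gives

$$H(\alpha,\beta)=\sum_{g\in \mathfrak S_d}\mathbb E\prod_{k=1}^d\rho(\alpha_k-\beta_{g(k)}).$$

For a balanced pair, the arguments $\omega_k=\alpha_k-\beta_{g(k)}$ sum to zero.

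(a) By Lemma 2,

$$\mathbb E\prod_k\rho(\omega_k)=\sum_\pi c_\pi\prod_{b\in\pi}\Big(m\,\mathbf 1\Big[\sum_{k\in b}\omega_k=0\Big]\Big).$$

If $\sigma/m$ is small enough, every $c_\pi$ is nonnegative, and the partition with one block contributes at least $\sigma/2$. Hence $H\ge1/2$.

(b) If $t$ is the missing tap, then $\rho(0)=m-1$ and $\rho(\omega)=-\zeta^{\omega t}$ for $\omega\neq0$. A product with exactly $z$ zero arguments therefore equals $(-1)^{d-z}(m-1)^z$. The terms with the largest $z$ have a common sign and dominate the others, so $|H|\ge1/2$.

(c) For a balanced pair, $H$ is a polynomial in $\lambda$ of degree $2d$. Its leading coefficient is $\mathbb E|h(t)|^{2d}\ge m^{-d}$. There are $m^{2d-1}$ balanced pairs of length $d$, so these polynomials have at most $m^{2r}/2$ complex roots in total. Discard every $\lambda$ within $m^{-2r-1}$ of a root. This removes measure at most $1/m$. For the remaining $\lambda$, factoring the polynomial gives $|H|\ge m^{-r-2r(2r+1)}$. The gain increases $\mathbb E\|h\|^{4r}$ by a factor of at most $2^{4r}$. ∎

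Some assumption on the filter is necessary. For the fully Gaussian filter $\mathcal D_m$, the phases of the rows of $W$ are undetectable even with chosen plaintexts [3, Theorem 2]. By part (b), deleting one random tap already destroys this protection.

**Lemma 5.** *Let $\kappa$ and $C'$ be constants, and let $\mathcal D$ be $\kappa$-resonant. From $m^{O(1)}$ ciphertexts, and in time $m^{O(1)}$, Eve can compute all coefficients of $f_1,\dots,f_r$ to within $m^{-C'}$, with probability at least $1-1/m$.*

*Proof.* Averaging over $\tau$ shows that $\mathbb E\prod_kZ(\alpha_k)\overline{Z(\beta_k)}$ vanishes unless $(\alpha,\beta)$ is balanced. For a balanced pair the delay cancels, and the independence of $h$ and $x$ gives

$$\mathbb E\prod_kZ(\alpha_k)\overline{Z(\beta_k)}=\frac1{H(\alpha,\beta)}\;\mathbb E\prod_k(Fy)(\alpha_k)\overline{(Fy)(\beta_k)}.$$

Eve replaces the last expectation by an empirical mean. Since $\|y\|\le\sqrt m\,\|h\|\|W\|\|x\|$, each product has variance $m^{O(1)}$. There are $m^{O(1)}$ pairs, and $|H|^{-1}\le m^\kappa$. Chebyshev's inequality, a union bound and (3) finish the proof. ∎

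*Remark 1.* The lemma, and hence Theorem 9, also holds if Eve receives $y+e$, where $e\sim\mathcal{CN}(0,\varsigma^2I)$ is independent noise with known $\varsigma\le m^{O(1)}$. Indeed,

$$\mathbb E|v^*(y+e)|^{2d}=\sum_{k=0}^d\binom dk^2k!\,(\varsigma\|v\|)^{2k}\,\mathbb E|v^*y|^{2d-2k}.$$

Solving this triangular system amplifies errors only polynomially.

### D. Rough copies of the atoms

Let $\Pi$ be the orthogonal projection of $(\mathbb C^m)^{\otimes r}$ onto the symmetric tensors, and put

$$T=\frac mp\,\Pi\,\mathbb E[X^{\otimes r}]\,\Pi .$$

Each entry of $T$ is $m/p$ times a coefficient of $f_r$, divided by two multinomial coefficients. So Eve can compute a Hermitian matrix $\tilde T$ with $\|\tilde T-T\|\le\nu$.

**Lemma 6.** $\big\|T-\sum_{i\in\mathcal I}(a_ia_i^*)^{\otimes r}\big\|=O(\nu)$.

*Proof.* Gershgorin's theorem, applied to the Gram matrix of the vectors $a_i^{\otimes k}$, gives

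$$\Big\|\sum_i(a_ia_i^*)^{\otimes k}\Big\|\le(1+\nu)^k+K\nu^k\qquad(k\ge0).$$

Let $\ell\le d\le r$. Expanding the tensor power and using $1/m\le\nu$ and (2), we obtain

$$\Big\|\sum_i\Big(a_ia_i^*\pm\frac Im\Big)^{\otimes d}-\sum_i(a_ia_i^*)^{\otimes d}\Big\|\le\sum_{k<d}\binom dk\frac{(1+\nu)^k+K\nu^k}{m^{d-k}}=O(\nu).\tag{4}$$

In particular, $\|\sum_i(P_i^+)^{\otimes d}\|=O(1)$.

Write $A_{\tau,d}=\sum_jP_{\tau j}^{\otimes d}$, so that $\|A_{\tau,d}\|\le\nu/p$ by Lemma 3(c). Applying Lemma 2 to the support $S$ yields

$$m\,\mathbb EX^{\otimes r}=\sum_\pi c_\pi\sum_\tau\bigotimes_{b\in\pi}A_{\tau,|b|},\qquad|c_\pi|\le2p^{|\pi|}.$$

Here the factor belonging to a block $b$ acts on the tensor positions in $b$. There are three kinds of partitions.

*One block.* The term is $p(1+O(p))\sum_iP_i^{\otimes r}$. By (4), it equals $p\sum_i(a_ia_i^*)^{\otimes r}$ up to an error of norm $O(p\nu)$.

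*At least $\ell$ blocks.* The term has norm at most $2m\nu^\ell\le2\nu/n\le p\nu$.

*Between $2$ and $\ell-1$ blocks.* Since $r\ge\ell^2$, some block has size $d\ge\ell$. After reordering tensor positions, the term is $c_\pi\sum_{\tau,j}P_{\tau j}^{\otimes d}\otimes Y_\tau$, where $Y_\tau$ is Hermitian and $\|Y_\tau\|\le(\nu/p)^{|\pi|-1}$. We have

$$\pm P_{\tau j}^{\otimes d}\otimes Y_\tau\preceq(\nu/p)^{|\pi|-1}(P_{\tau j}^+)^{\otimes d}\otimes I .$$

Summing over $\tau$ and $j$ together, and using (4), bounds the norm by $O(p\nu^{|\pi|-1})=O(p\nu)$. In particular, the sum over delays costs no factor $m$.

There are $O(1)$ partitions. We divide by $p$ and compress by $\Pi$, which fixes every $a_i^{\otimes r}$. ∎

**Lemma 7.** *Given $\tilde T$, Eve can compute in time $m^{O(1)}$, with probability at least $1-1/m$, an unordered list of unit vectors $(u_i)_{i\in\mathcal I}$ such that $\|u_i-\theta_ia_i\|=O(\nu)$ for some unit scalars $\theta_i$.*

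*Proof.* Let $N=m^L$, and identify $(\mathbb C^m)^{\otimes r}=\mathbb C^N\otimes\mathbb C^N$ with the $N\times N$ matrices. The Gram matrix of the vectors $a_i^{\otimes L}$ is within $O(\nu)$ of the identity. Hence the matrix $\mathsf A$ with these columns is within $O(\nu)$ of its polar factor $\mathsf B$, whose columns $b_i$ are orthonormal.

For $J\subseteq\mathcal I$, let $\Pi_J$ project onto the span of the matrices $b_ib_i^{\mathsf T}$ with $i\in J$. Selecting the columns $(i,i)$ of $\mathsf A\otimes\mathsf A$ and $\mathsf B\otimes\mathsf B$ shows that

$$\Big\|\Pi_J-\sum_{i\in J}(a_ia_i^*)^{\otimes r}\Big\|=O(\nu).\tag{5}$$

By Lemma 6, we also have $\|\tilde T-\Pi_{\mathcal I}\|=O(\nu)$.

Eve finds the atoms one at a time. Let $J\ne\emptyset$ index those still missing, and suppose that the others have been found with error at most $C_1\nu$. The constant $C_1$ is fixed in Step 4.

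*Step 1: subtract the known atoms.* For $i\notin J$, the vectors $u_i^{\otimes r}-(\theta_ia_i)^{\otimes r}$ have norms $O(\nu)$ and mutual inner products $O(\nu^r)$. Their Gram matrix thus has norm $O(\nu^2+K\nu^r)=O(\nu^2)$. Together with (5), this shows that

$$T'=\tilde T-\sum_{i\notin J}(u_iu_i^*)^{\otimes r}\quad\text{satisfies}\quad\|T'-\Pi_J\|=O(\nu).$$

Let $\mathcal V$ be the span of the eigenvectors of $T'$ with eigenvalues above $1/2$. The projection onto $\mathcal V$ is within $O(\nu)$ of $\Pi_J$. Projecting the $b_ib_i^{\mathsf T}$ onto $\mathcal V$ and taking a polar factor gives an orthonormal basis $(B_i)_{i\in J}$ of $\mathcal V$ with $\|B_i-b_ib_i^{\mathsf T}\|_F=O(\nu)$.

*Step 2: clip.* The matrices $\sum B_iB_i^*$ and $\sum B_i^*B_i$ do not depend on the choice of orthonormal basis of $\mathcal V$, so Eve can compute them. Let $\Theta$ and $\Theta'$ be their spectral projections onto the eigenvalues above $4$. With $k=\operatorname{rank}\Theta$, orthonormality of the $b_i$ gives

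$$2\sqrt k\le\Big(\sum_{i\in J}\|\Theta B_i\|_F^2\Big)^{1/2}\le\sqrt k+O(\nu)\sqrt{|J|}.$$

It follows that $\sum_i\|\Theta B_i\|_F^2=O(\nu^2|J|)$. The same bound holds for $\sum_i\|B_i\Theta'\|_F^2$.

Put $B_i'=(I-\Theta)B_i(I-\Theta')$. By averaging, some $i_0\in J$ satisfies $\|B'_{i_0}-b_{i_0}b_{i_0}^{\mathsf T}\|_F=O(\nu)$. Moreover, $\sum B_i'B_i'^*$ and $\sum B_i'^*B_i'$ have norm at most $4$.

*Step 3: draw a candidate.* Eve draws a standard Gaussian element of $\mathcal V$ and multiplies it by $I-\Theta$ on the left and $I-\Theta'$ on the right. The result is $\Gamma=\sum_ig_iB_i'$, with independent $g_i\sim\mathcal{CN}(0,1)$. She accepts the leading left singular vector $b$ of $\Gamma$ if

$$\langle bb^{\mathsf T},T'(bb^{\mathsf T})\rangle\ge0.9 ,$$

and otherwise draws again.

Let $t=\sqrt{8\log(4N)}$. By the Gaussian series bound, $\|\sum_{i\ne i_0}g_iB_i'\|\le t$ with probability at least $1/2$. Independently, $|g_{i_0}|\ge300t$ with probability $N^{-O(1)}$. When both events occur,

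$$\|\Gamma/g_{i_0}-b_{i_0}b_{i_0}^{\mathsf T}\|\le1/300+O(\nu).$$

Then $|\langle b_{i_0},b\rangle|\ge0.99$, and $b$ is accepted. So $m^{O(1)}$ draws produce an accepted vector except with probability at most $1/(mK)$.

*Step 4: improve the candidate.* Every accepted $b$ satisfies $\sum_{i\in J}|\langle b_i,b\rangle|^4\ge0.8$. Hence $|\langle b_i,b\rangle|^2\ge0.8$ for one $i\in J$, and $|\langle b_{i'},b\rangle|^2\le0.2$ for all other $i'\in\mathcal I$. Eve now applies the original matrix $\tilde T$:

$$\tilde T(bb^{\mathsf T})=\sum_{i'\in\mathcal I}\langle b_{i'},b\rangle^2\,b_{i'}b_{i'}^{\mathsf T}+O(\nu).$$

Up to phases, the sum is a singular value decomposition with leading gap at least $0.6$. By Wedin's theorem, the leading left singular vector of $\tilde T(bb^{\mathsf T})$ is within $O(\nu)$ of $b_i$, and hence of $a_i^{\otimes L}$, up to phase. Eve reshapes it into an $m\times m^{L-1}$ matrix and takes $u_i$ to be the leading left singular vector of that matrix. Wedin's theorem gives $\|u_i-\theta_ia_i\|=O(\nu)$.

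The constant in this last bound depends only on $r$ and on the constant in $\|\tilde T-\Pi_{\mathcal I}\|=O(\nu)$. We take it as $C_1$. Errors therefore do not accumulate, and $K$ rounds find all atoms. ∎

### E. From rough copies to the key

Two problems remain. The error in Lemma 7 includes a bias that more ciphertexts do not reduce. Also, the list contains $m$ delayed versions of each column, and Eve must select versions with a common delay. The next lemma solves both.

For $i=(\tau_0,j_0)$, let $\chi_i$ indicate the event that $\tau=\tau_0$ and $j_0\in S$. This event has probability $s/K$, and

$$\Sigma_i:=\mathbb E[\Sigma\mid\chi_i=1]=\frac{n-s}{n-1}\,a_ia_i^*+\frac{s-1}{n-1}\,G_{\tau_0}.\tag{6}$$

**Lemma 8.** *From $u_i$ and the estimates of Lemma 5, with $C'$ sufficiently large, Eve can compute $\Sigma_i$ in polynomial time with operator norm error $O(m^{-\gamma-1}/n)$.*

*Proof.* Fix $u=u_i$. All probabilities below refer to the variables $(\tau,S)$ in the definition of $X$. We first show that

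$$u^*Xu=\chi_i+O(\sqrt\nu)\quad\text{except with probability }2e^{-c'/\nu},\tag{7}$$

for a constant $c'>0$.

Condition on $\tau$. Put $z_j=|\langle a_{\tau j},u\rangle|^2$ if $(\tau,j)\ne i$, and $z_j=0$ if $(\tau,j)=i$. Then

$$u^*Xu=\chi_i(1+O(\nu))+\sum_{j\in S}z_j-\frac sm .$$

Lemma 3(a) gives $0\le z_j=O(\nu^2)$. By Lemma 3(c) with $d=1$, the mean of the sum is

$$p\sum_jz_j=p\,u^*G_\tau u+O(p)=\frac sm+O(\nu).$$

Since $s\le m$, it follows that $p\sum_jz_j^2=O(\nu^2)$. Bernstein's inequality remains valid for sampling without replacement [21, Theorem 4]. At deviation $\sqrt\nu$ it gives (7).

Next we sharpen (7) with a polynomial that is flat at $0$ and at $1$. Let

$$\varphi(t)=\frac{\int_0^tz^{L-1}(1-z)^{L-1}\,dz}{\int_0^1z^{L-1}(1-z)^{L-1}\,dz},\qquad\Phi(t)=\int_0^t\varphi(z)\,dz .$$

If $t=\chi+O(\sqrt\nu)$ with $\chi\in\{0,1\}$, then

$$|\varphi(t)-\chi|+|\varphi'(t)|=O(\nu^{(L-1)/2}).\tag{8}$$

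The degree of $\Phi$ is $r$, so $\mathbb E\,\Phi(v^*Xv)$ is a known linear combination of $f_1,\dots,f_r$. Its matrix of mixed derivatives $\partial_{\bar v_a}\partial_{v_b}$ at $v=u$ is

$$\mathcal H=\mathbb E\big[\varphi(u^*Xu)\,X+\varphi'(u^*Xu)\,Xuu^*X\big].$$

We always have $\|X\|\le2m$. The exceptional event in (7) therefore contributes only $m^{O(1)}e^{-c'/\nu}$, and (8) gives

$$\|\mathcal H-\mathbb E[\chi_iX]\|=O(m^2\nu^{(L-1)/2}).$$

For large $C'$, the coefficient estimates determine $\mathcal H$ to within $\nu^L$ simultaneously for all unit vectors $u$. It thus does not matter that $u_i$ was computed from the same ciphertexts. Finally,

$$\Sigma_i=\frac Ks\,\mathbb E[\chi_iX]+\frac smI ,$$

and the claimed error bound follows from (2). ∎

We can now prove the main result.

**Theorem 9.** *Fix $\Lambda\ge1$, $0<\delta<1$, $\gamma\ge3$ and $\kappa>0$. There are a constant $C$ and an algorithm with the following property. If $m\geq C$, (1) holds and $\mathcal D$ is $\kappa$-resonant, then the algorithm uses at most $m^C$ ciphertexts, runs in time at most $m^C$, and returns an $m^{-\gamma}$-copy of $Q$ with probability at least $1-C/m$. The probability is over the key, the traffic and the random choices of the algorithm.*

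*In particular, this holds for $\mathcal D_\sigma$ whenever $1\le\sigma\le cm$, where $c>0$ depends only on $\Lambda,\delta,\gamma$.*

*Proof.* By Lemmas 3 and 5–8, Eve obtains an unordered list of the $K$ matrices $\Sigma_i$, each with error at most $\eta=O(m^{-\gamma-1}/n)$.

She first groups them by delay. If $i$ and $i'$ have the same delay, then $\Sigma_i-\Sigma_{i'}$ has rank at most two by (6). If their delays $\tau,\tau'$ differ, then $\Sigma_i-\Sigma_{i'}$ equals $\frac{s-1}{n-1}(G_\tau-G_{\tau'})$ plus a matrix of rank at most two. By Lemma 3(d) and Weyl's inequality, its third singular value is then at least $1/(2n)$. Comparing the estimated third singular value with $1/(4n)$ therefore groups the matrices correctly.

Eve takes one group, say the one with delay $\tau$. Summing (6) over the group gives $\sum_j\Sigma_{\tau j}=sG_\tau$. Consequently,

$$a_{\tau j}a_{\tau j}^*=\frac{n-1}{n-s}\,\Sigma_{\tau j}-\frac{s-1}{s(n-s)}\sum_{j'}\Sigma_{\tau j'} .$$

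She knows the right-hand side to within $O(\eta)$. The leading eigenpair of its Hermitian estimate gives $a_{\tau j}=\Omega^\tau w_j$ up to phase, with error $O(\eta)$. She applies $F^{-1}$ to these $n$ vectors and uses them as the columns of $\tilde Q$. Then

$$\|\tilde Q-e_\tau*QU\|_F=O(\sqrt n\,\eta)\le m^{-\gamma}$$

for some scrambler $U$. The last assertion follows from Proposition 4(a), with $\kappa=2r+1$. ∎

**Corollary 10.** *Let $\mathcal D=\mathcal D_\sigma$, and assume both (1) and the condition on $m$ in Theorem 1. With probability $1-O(1/m)$, the following hold for the output $\tilde Q$ of the attack and its associated $\tau$ and $U$.*

*(a) From any ciphertext $h*Qx$ with $\sigma$-sparse $h$ and $s$-sparse $x$, Eve recovers $(e_{-\tau}*h)\otimes U^{-1}x$ with relative error $O(m^{1/2-\gamma})$.*

*(b) Given one encryption of each of $\lceil(n-1)/(s-1)\rceil$ fixed $s$-sparse plaintexts, she recovers $Q$ up to a delay and a global phase, with relative error $O(m^{2-\gamma})$.*

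*No shorter fixed list of $s$-sparse plaintexts determines $Q$ up to a delay and a global phase, however much traffic is recorded.*

*Proof.* The condition in Theorem 1 implies $\sigma\le cm$, so Theorem 9 applies.

(a) Put $Q'=e_\tau*QU$. Then $\Delta(Q')=\Delta(Q)\le1/4$ and $\|\mathcal C_{\tilde Q}-\mathcal C_{Q'}\|\le m^{1/2-\gamma}$. Hence $\Delta(\tilde Q)\le1/2$. Moreover,

$$h*Qx=(e_{-\tau}*h)*\tilde QU^{-1}x+e,\qquad\|e\|\le m^{1/2-\gamma}\|h\|\|x\|.$$

Theorem 1, applied to $\tilde Q$, gives the claim.

(b) Split $\{2,\dots,n\}$ into groups of size at most $s-1$. For each group, take the plaintext with entry $1$ in the first coordinate and entries $2,3,\dots$ on the group. Its norm is at most $m^{3/2}$. By (a), Eve learns $U^{-1}x$ up to a global phase, with error $O(m^{2-\gamma})$. The distinct moduli reveal the permutation on the support. Dividing by the entry of modulus one reveals the phases of $U$ relative to that of the first coordinate. Thus she learns $U$ up to one phase, with error $O(m^{2-\gamma})$, and can remove it from $\tilde Q$.

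With a shorter list, the hypergraph on $[n]$ formed by the supports is disconnected. Multiply the columns in one component by a common unit scalar. The law of the traffic is unchanged. By phase symmetry of $\mathcal D_\sigma$, so is the law of every encryption of a plaintext in the list. ∎

These results are consistent with [3, Theorem 5], where Eve sees encryptions of the listed plaintexts only. They show that the lower bound of order $\max(n,(n/s)^2)$ does not describe the number of plaintexts she needs once she can also record other traffic. About $n/s$ then give her a working key.

Theorem 9 also places no restriction on the product $s\sigma$. Eve never decodes an individual ciphertext while learning the key. She can therefore learn it far outside the range of Theorem 1 and, by Remark 1, over a much noisier channel than Bob's.

## V. Conclusion

We have shown that ciphertexts alone reveal a reused BCS key in polynomial time, up to the symmetries of the traffic. Subject to (1), this covers the whole range in which Bob's decoder is guaranteed to work with the filters $\mathcal D_\sigma$.

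The result is asymptotic. The exponent $C$ is very large, and we do not claim a practical attack at small dimensions. Determining the optimal number of ciphertexts is a natural next step. Our proof also uses the Gaussian law of the nonzero plaintext entries, and it does not cover filters such as $\mathcal D_m$ whose balanced moments can vanish. For those, it remains open whether the key can be found efficiently up to their larger symmetry groups.
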